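# Worst-Case Best-Response Dynamics in Homogeneous Lottery Contests

Claude

*Autonomous unpublished manuscript*

**Abstract.** We bound the convergence time of best-response dynamics in lottery contests with $n\ge3$ homogeneous agents when the order of moves is arbitrary. Earlier upper bounds require a random or a favorable order. An $\epsilon$-move is a best response by an agent who violates the $\epsilon$-approximate equilibrium condition. Let $\ell=\lceil\frac12\log_2(1/\epsilon)\rceil$ and $B=\sum_{j<n}\binom{\ell}{j}$. We prove that the worst-case number of $\epsilon$-moves is $B$, up to a factor polynomial in $n$ and an additive double-logarithmic term for the initial profile. Apart from that term, the worst case is therefore $\Theta(\log^{n-1}(1/\epsilon))$ for fixed $n$, and $\epsilon^{-1/2}$ up to a polynomial in $n$ when $n\ge\log_2(1/\epsilon)$. We also prove that, with the same additive term, $O(n^2\log(n/\epsilon))$ rounds always suffice, where a round lasts until every agent has moved. This is tight when $\epsilon$ is below a small constant times $n^{-3}$.

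## 1 Introduction

In a lottery contest [16], each agent pays for some output, and a prize is shared in proportion to the outputs. The model describes rent seeking, proof-of-work mining, and Cournot competition with unit-elastic demand. It has a unique equilibrium. A basic test of this prediction is whether agents who take turns best responding find the equilibrium, and how soon.

For homogeneous agents, Ghosh and Goldberg [9] answered this question under a random order of moves. Suppose that $n\ge3$, that each agent other than the last mover is selected with probability at least $L>0$, and that no agent is selected with probability above $U<1/2$. Their main theorem gives an $\epsilon$-approximate equilibrium, with probability $1-\delta$, after
$$O\left(\frac{\log\log(1/\gamma)}{1-2U}+\frac{\log(n/(\epsilon\delta))}{L(1-2U)}+\frac{\log(1/\delta)}{(1-2U)^2}\right)$$
steps, where $\gamma$ depends on the initial profile. They left the worst-case rate open. Their simulations of two unfavorable selection rules could not distinguish polylogarithmic from polynomial growth in $1/\epsilon$.

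We remove all assumptions on the selection process. An adversary can waste any number of steps on agents who have almost nothing to gain, so we use two standard measures of time. One counts the *$\epsilon$-moves*, which are made by agents who violate the $\epsilon$-approximate equilibrium condition. The other counts *rounds*, in each of which every agent moves at least once.

### 1.1 Our Results

All results concern $n\ge3$ homogeneous agents and $\epsilon\in(0,1)$. Put
$$\ell=\left\lceil\tfrac12\log_2(1/\epsilon)\right\rceil,\qquad B(n,\ell)=\sum_{j=0}^{n-1}\binom{\ell}{j}.$$

Every execution contains $O(n^8B(n,\ell)+\log\log(1/\gamma))$ $\epsilon$-moves, and some execution begins with at least $n^{-O(1)}B(n,\ell)-1$ consecutive ones (Theorem 2). For fixed $n$ and a worst-case initial profile, the count is thus $\Theta(\log^{n-1}(1/\epsilon))$. In particular, the two unfavorable rules simulated in [9] with ten agents stop within $O(\log^9(1/\epsilon))$ steps. For $n\ge\log_2(1/\epsilon)$, however, there can be $\Omega(\epsilon^{-1/2})$ consecutive $\epsilon$-moves. So no bound polynomial in $n$ and $\log(1/\epsilon)$ holds.

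Such a bound does hold for rounds. Every order reaches an $\epsilon$-approximate equilibrium within $O(n^2\log(n/\epsilon)+\log\log(1/\gamma))$ rounds, and all later profiles are $\epsilon$-approximate equilibria too. A periodic order needs $\Omega(n^2\log(n/\epsilon))$ rounds when $\epsilon$ is below a small constant times $n^{-3}$ (Theorem 10). For uniformly random selection, the bound of [9] remains the better one. Our lower bounds show that arbitrary orders cannot match it.

**Intuition for the proofs.** Let $s$ be the total output. Place the $n$ outputs on a line together with one extra point, the *hub* $h=s(1-s)$. Outside a warm-up phase, a best response replaces the mover's output and the hub by a common weighted average. The dynamics is therefore an averaging process on a star.

Only polynomially many moves merge points that are far apart in ratio. Between such moves, all active agents have similar outputs. If $k$ agents are active, this forces the averaging weights to be $1/2\pm O(1/k)$. A potential that weights each pair of points by its distance in rank then gives the upper bound. For the lower bound, we build a recursive order in which each move creates two subproblems at about half the scale, one of them with one agent fewer. This is Pascal's recurrence, and it produces $B(n,\ell)$.

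### 1.2 Related Work

Besides [9], the closest paper is by Ghosh [7], who treats homogeneous convex costs. He drops the condition $U<1/2$ in the random model, at the price of a worse dependence on $n$. He also analyzes the best-case order and proves a lower bound of $\Omega(n+\log(1/\epsilon)/\log n)$ for every selection process. For arbitrary orders that starve no agent, he obtains convergence without a rate. Continuous-time best-response dynamics in contests is studied in [5, 8].

We use several known tools for contests. The hub is the output that is a best response consistent with the total $s$, a standard quantity in aggregative games [4]. The potential in Section 4 is Ewerhart's [6], in the form used in [9]. The telescoping sum in Lemma 5 comes from the ordinal potential of Monderer and Shapley [13] for Cournot games. Dynamics restricted to $\epsilon$-moves were studied for congestion games by Chien and Sinclair [3].

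Our count of $\epsilon$-moves builds on Chazelle's work on the $s$-energy of averaging systems [1, 2]. For $N$ points, weights at least $\rho$, and small $\epsilon$, he bounds the number of steps of length at least $\epsilon$ by $O(\frac{1}{\rho N}\log\frac1\epsilon)^{N-1}$. For $\rho\le1/3$, a recursive construction matches this up to a factor exponential in $N$. The form of the rank potential in Lemma 6 and the idea of a recursive slow order are his. His bounds do not determine the rate in contests, where the weights can degenerate and the adversary chooses neither the weights nor arbitrary pairs. To get within a polynomial factor, we need a smaller base for the potential and a construction that tolerates incomplete convergence of its subproblems. Related displacement bounds for products of projections appear in [10].

The sorted-gap argument in Section 4 is due to Nedić, Olshevsky, Ozdaglar and Tsitsiklis [14], who proved tight quadratic bounds for linear doubly stochastic averaging. A quadratic gap between cyclic and random orders is also known for coordinate descent on quadratics [11, 15].

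## 2 Preliminaries

We write $\lg$ for $\log_2$. Implied constants are absolute unless we say otherwise.

### 2.1 Lottery Contest

There are $n\ge3$ agents with a common linear cost, which we scale to $1$. At a profile $x\in\mathbb R_{\ge0}^n$ with total $s=\sum_jx_j>0$, agent $i$ has utility $u_i(x)=x_i/s-x_i$. At the zero profile, each utility is $1/n$.

### 2.2 Best-Response Dynamics

When agent $i$ moves, let $y=s-x_i$. She changes her output to $\sqrt y-y$ if $0<y<1$, and to $0$ if $y\ge1$. If $y=0$, no best response exists, and as in [9] she plays a fixed $a\in(0,1/4)$. Primes denote values after a move.

An *execution* consists of an initial profile $x_0$ and an arbitrary sequence of movers. We split it into *rounds*, ending each round as soon as every agent has moved in it. The initial profile enters our bounds through
$$\gamma=\min\big(\{a\}\cup\{x_{0,i},\,1-x_{0,i}:0<x_{0,i}<1\}\big).$$
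The value of $\log\log(1/\gamma)$ is within an additive constant of its value in [9].

### 2.3 Equilibrium

At the unique equilibrium, the total is $s^*=1-1/n$ and every output is $x^*=s^*(1-s^*)$.

**Definition 2.1.** Agent $i$ is *$\epsilon$-satisfied* at $x$ if $u_i(x)\ge(1-\epsilon)u_i(z,x_{-i})$ for all $z\ge0$. A profile is an *$\epsilon$-approximate equilibrium* if all agents are $\epsilon$-satisfied. An *$\epsilon$-move* is a move that changes the profile and is made by an agent who is not $\epsilon$-satisfied.

This is the equilibrium notion of [9]. A profile admits an $\epsilon$-move exactly when it is not an $\epsilon$-approximate equilibrium. Indeed, an unsatisfied agent's move changes the profile unless she plays $a$ and all others play $0$, and then every other agent has an $\epsilon$-move. A move with additive gain above $\epsilon$ is also an $\epsilon$-move, since utilities are at most $1$.

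A move is *interior* if $0<y<1$. It then gives $s'=\sqrt y$, $x_i'=s'(1-s')$ and $u_i(x')=(1-s')^2$. Since $u_i(x)=1-y/s-s+y$, its *relative gain* is
$$R=1-\frac{u_i(x)}{u_i(x')}=\frac{(s-s')^2}{s(1-s')^2}.\tag{1}$$
An interior move is an $\epsilon$-move if and only if $R>\epsilon$.

### 2.4 Best Responses as Averaging

The *points* of a profile are $x_1,\dots,x_n$ and the *hub* $h=s(1-s)$. The *gap* of a move by agent $i$ is $d=|h-x_i|$. The move is *regular* if $1/2\le s<1$ and $x_i\le1/4$. A *run* is a sequence of consecutive regular moves.

**Lemma 1.** *After a regular move, $1/2\le s'<1$ and*
$$x_i'=h'=\lambda h+(1-\lambda)x_i,\qquad\lambda=\frac1{s+s'}\in\left(\tfrac12,1\right].\tag{2}$$
*The relative gain satisfies*
$$\frac{d^2}{8h'^2}\le R\le\frac{d^2}{h'^2}.\tag{3}$$

*Proof.* We have $1/4\le y<1$, so the move is interior, $s'\in[1/2,1)$ and $x_i'=h'$. Next,
$$h-x_i=y-s^2=(s'-s)(s'+s),\qquad x_i'-x_i=s'-s,$$
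which gives (2). As $h'^2=y(1-s')^2$, equation (1) reads $R=(y/s)(\lambda d/h')^2$. Finally, $1/2\le y/s\le1$. ∎

So the interval spanned by the points never grows during a run. We also use the following *cut property*. Consider the hub and a set of agents that includes all movers. Suppose an open interval contains none of their points. Then it stays empty until an agent on the side opposite the hub moves, and the two points merged by that move lie on opposite sides of it.

## 3 The Number of $\epsilon$-Moves

**Theorem 2.** *Consider a lottery contest with $n\ge3$ homogeneous agents. Let $\epsilon\in(0,1)$ and $\ell=\lceil\frac12\lg(1/\epsilon)\rceil$.*

1. *Every execution contains $O\big(n^8B(n,\ell)+\log\log(1/\gamma)\big)$ $\epsilon$-moves.*
2. *There is an initial profile, depending only on $n$ and with all outputs $\Theta(1/n)$, from which some execution begins with $M\ge n^{-C}B(n,\ell)-1$ consecutive $\epsilon$-moves. Here $C$ is an absolute constant. If $n\ge\lg(1/\epsilon)$, then also $M\ge2^{-33}\epsilon^{-1/2}-1$.*

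We have $B(n,\ell)\le2^\ell<2\epsilon^{-1/2}$, and $B(n,\ell)=\Theta(\ell^{n-1})$ for fixed $n$. This gives the following.

**Corollary 3.** *Suppose $n\ge3$ homogeneous agents make only $\epsilon$-moves.*

1. *For fixed $n$ and $x_0$, they reach an $\epsilon$-approximate equilibrium in $O(\log^{n-1}(1/\epsilon))$ steps as $\epsilon\to0$. This is tight for some $x_0$. The constants here depend on $n$ and $x_0$.*
2. *They always reach one in $O(n^8\epsilon^{-1/2}+\log\log(1/\gamma))$ steps. For $\epsilon=2^{-n}$, they can take $\Omega(2^{n/2})$ steps as $n\to\infty$.*

### 3.1 Upper Bound

The analysis has three parts. The first reduces the problem to runs. The second cuts a run into polynomially many blocks in which the active points are close together. The third bounds the number of $\epsilon$-moves in a block. Omitted proofs are in Appendix A.

**Analysis Part 1 (Warm-Up).** The second statement below is needed only in Section 4.

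**Lemma 4.** *In every execution:*

1. *all but $O(n+\log\log(1/\gamma)+\log(\ell+1))$ of the $\epsilon$-moves lie in at most four runs;*
2. *after $O(\log\log(1/\gamma))$ rounds, $1/2\le s<1$ and all outputs are at most $1/4$, and this remains true.*

**Analysis Part 2 (Coarse Moves).** Let $\theta=1/(10n)$. A regular move is *coarse* if $\min(h,x_i)<(1-\theta)\max(h,x_i)$.

**Lemma 5.** *A run contains $O(n^5)$ coarse moves.*

*Proof.* We first show that the hub never falls below $2^{-n}$ times an earlier value in the run. Fix the earlier time, and track the minimum of the hub and the outputs of the agents who have moved since then. By (2), a further move by one of these agents does not decrease the minimum. A move by a new agent at most halves it, because $h'\ge h/2$. There are at most $n$ new agents.

Set aside each agent's first move in the run. This leaves at most $n$ nonempty *phases*. Fix one, and let $H$ be the largest hub value in the run up to the start of the phase. Every mover in the phase has moved earlier in the run, so her output at the start of the phase is an earlier hub value. Hence the hub stays in $[2^{-n}H,H]$ throughout the phase.

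Now set aside each agent's first move in the phase, leaving at most $n$ pieces. In each remaining move, the mover's old and new outputs are both hub values from the phase. Since $u_i(x)=x_ih/s^2>0$,
$$R\le\ln\frac{u_i(x')}{u_i(x)}=\ln\frac{x_i'}{x_i}+\ln\frac{h'/s'^2}{h/s^2}.$$
Sum this over the remaining moves of the phase. The first term telescopes for each agent, to at most $n\ln2$. The second telescopes on each piece, to at most $(n+2)\ln2$. So the relative gains sum to $O(n^2)$.

A coarse move has $d>\theta h'$, and thus $R>\theta^2/8$ by (3). Each phase therefore has $O(n^4)$ coarse moves, and only $O(n^2)$ moves were set aside in total. ∎

**Analysis Part 3 (Rank Potential).** The next lemma uses the potential of Chazelle [2], with a smaller base that is available because the two points merge.

**Lemma 6.** *Let $\Lambda\in[1/2,1)$, $p\in(0,1]$ and $\nu=1/(\Lambda^{-p}-1)$. Start with $N\ge2$ real points of diameter $D$. In each step, replace two points $v_1\le v_2$ by two copies of a point $w$ with $\max(w-v_1,v_2-w)\le\Lambda(v_2-v_1)$. Then, summing over all steps,*
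$$\sum(v_2-v_1)^p\le\binom N2\nu^{N-2}D^p.$$

*Proof.* Note that $\nu\ge1$ and $\nu/(1+\nu)=\Lambda^p$. For sorted points $z_1\le\dots\le z_N$, define
$$\Phi=\sum_{i<j}\nu^{j-i-1}(z_j-z_i)^p.$$
The weight of a pair is $\nu$ raised to the number of points between its members. The function $\Phi$ is continuous, nonnegative, and initially at most $\binom N2\nu^{N-2}D^p$. It suffices to show that a step with $v_1<v_2$ decreases it by at least $(v_2-v_1)^p$.

Call the other $N-2$ points *spectators*. By continuity, we may assume that they are distinct from each other and from $v_1,v_2,w$. Slide the two points to $w$ at constant speeds, so that they arrive together. The weights change only at finitely many times, and $\Phi$ is continuous at those times. So the change in $\Phi$ is the sum, over pairs, of the integral of the current weight against the change in the $p$-th power of the distance.

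Pairs of spectators contribute zero. The moving pair contributes at most $-(v_2-v_1)^p$, since its distance shrinks to zero and its weight is at least $1$. We show that the two pairs joining a spectator $z$ to the moving points contribute at most zero together. By symmetry, assume $z<w$.

While $z$ lies between the moving points, both distances shrink. Consider the remaining time, during which both moving points are to the right of $z$. At its start, write their distances from $z$ as $A\ge0$ and $A+G$. Both distances end at $A+\beta G$, where $\beta=(w-v_1)/(v_2-v_1)\in(0,\Lambda]$. Put
$$X=(A+\beta G)^p-A^p,\qquad Y=(A+G)^p-A^p.$$
Since $p\le1$ and $A+\beta t\ge\beta(A+t)$,
$$X=\beta\int_0^Gp(A+\beta t)^{p-1}dt\le\beta^p\int_0^Gp(A+t)^{p-1}dt\le\frac{\nu}{1+\nu}Y.$$
Let $m$ be the number of spectators in $(z,w)$. The growing distance always has weight at most $\nu^m$. The shrinking one has weight at least $\nu^{m+1}$, because it spans these spectators and the left moving point. The contribution is therefore at most $\nu^m\big(X-\nu(Y-X)\big)\le0$. ∎

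A *block* is a run without coarse moves.

**Lemma 7.** *A block contains $O(n^{5/2}B(n,\ell))$ $\epsilon$-moves.*

*Proof.* Suppose $k$ agents move in the block. Sort their outputs and the hub at the start of the block, and let $H$ be the largest of these $k+1$ points. Each point is at least $1-\theta$ times the next, since otherwise the cut property would produce a coarse move. So these points start, and stay, in $[0.9H,H]$. Let $D\le0.1H$ be their initial diameter; we may assume $D>0$. By (3), every $\epsilon$-move has
$$d>0.9\sqrt\epsilon H\ge2^{-\ell}D.\tag{4}$$

Suppose $k\le2$. After the first move, the hub equals the last mover's output. Each further move that changes the profile has gap equal to the distance between the two outputs, and at least halves that distance. By (4), there are at most $1+\ell\le B(n,\ell)$ $\epsilon$-moves.

Suppose $k\ge3$. Throughout the block, $s\ge0.9kH\ge0.9k\,s(1-s)$, so $s\ge1-\frac{10}{9k}$. By (2), Lemma 6 applies with $N=k+1$ and $\Lambda^{-1}=2-\frac{20}{9k}$. Concavity of $t^p$ on $[1,2]$ gives
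$$\Lambda^{-p}-1\ge\left(1-\tfrac{20}{9k}\right)(2^p-1).$$
The factor $(1-\frac{20}{9k})^{-(k-1)}$ is bounded over $k\ge3$, and $2^p-1\le1$. By Lemma 6 and (4), for every $p\in(0,1]$ the number of $\epsilon$-moves is at most
$$O(n^2)\cdot\frac{2^{p\ell}}{(2^p-1)^{n-1}}.$$

Let $j=n-1$. If $j\ge\ell/2$, take $p=1$, so that the fraction is $2^\ell\le2B(n,\ell)$. Otherwise take $2^p=\ell/(\ell-j)$. The fraction is then
$$\frac{\ell^\ell}{j^j(\ell-j)^{\ell-j}}\le\sqrt{8j}\binom\ell j\le\sqrt{8n}\,B(n,\ell),$$
where the first inequality is the standard entropy estimate [12, Chapter 10, Lemma 7]. ∎

*Proof of Theorem 2(1).* By Lemma 5, the runs in Lemma 4 consist of $O(n^5)$ coarse moves and $O(n^5)$ blocks. Apply Lemma 7 to each block. The remaining $\epsilon$-moves are covered by Lemma 4 and the inequality $\ell+1\le B(n,\ell)$. ∎

### 3.2 Lower Bound

**The initial profile.** Let
$$s_0=\frac{2n-3}{2n-1},\qquad c=s_0(1-s_0),\qquad x_0=(c,\dots,c,c/2).$$
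The total is $(n-\frac12)c=s_0$, so the hub is $c$. By Lemma 1, in any order all moves are regular and all points stay in $[c/2,c]$. Hence $s\ge s_0\ge3/5$ at all times, and both weights in (2) are at least
$$\rho=1-\frac1{2s_0}=\frac{2n-5}{2(2n-3)}\ge\frac16.$$
Let $\tau=3\sqrt\epsilon\,c$. By (3), every move with gap above $\tau$ is an $\epsilon$-move.

**The order.** We run $\mathrm{Settle}(n)$, where $\mathrm{Settle}(0)$ does nothing and $\mathrm{Settle}(k)$ is the following loop.

> While some $j\le k$ has $|x_j-h|>\tau$:
> 1. if $|x_k-h|>\tau$, let agent $k$ move;
> 2. run $\mathrm{Settle}(k-1)$.

Every move is an $\epsilon$-move. By induction on $k$, every iteration makes a move, so the procedure terminates by Theorem 2(1). When $\mathrm{Settle}(k)$ returns, $x_1,\dots,x_k$ are within $\tau$ of the hub. Let $M$ be the total number of moves.

Call a profile *$(k,r)$-separated* if there is a real $z$ such that $x_1,\dots,x_{k-1}$ and one of $h,x_k$ are within $\tau$ of $z$, while the other of $h,x_k$ is at distance at least $r$ from $z$. Put $\sigma_k=\rho\frac{k-1}{k+4}\le\frac12$.

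**Lemma 8.** *Let $k\ge2$, $r\ge18\tau$ and $r'=\sigma_kr-3\tau$. Suppose the profile is $(k,r)$-separated when $\mathrm{Settle}(k)$ tests its loop condition. Then an iteration takes place and agent $k$ moves in it. The profile is $(k-1,r')$-separated after her move and $(k,r')$-separated at the end of the iteration.*

*Proof.* Agent $k$ has gap at least $r-\tau>\tau$, so she moves. Assume the distant point is above $z$; the other case is the mirror image. Her move puts $h$ and $x_k$ at a point $w\ge z+\rho r-\tau$. This proves the first separation claim.

Use primes for values after her move and double primes for values after $\mathrm{Settle}(k-1)$. We have $w-h''=(s''-s')(s'+s''-1)$, and $s'+s''-1\ge1/5$. So $s''-s'=\mu(w-h'')$ for some $\mu\in(0,5]$. Only agents below $k$ moved in between, so
$$\mu(w-h'')=\sum_{j<k}(x_j''-x_j')\ge(k-1)(h''-z-2\tau).$$
Rearranging, and using $\rho r\ge3\tau$,
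$$w-h''\ge\frac{k-1}{k-1+\mu}(w-z-2\tau)\ge\frac{k-1}{k+4}(\rho r-3\tau)\ge r'.$$
As $x_k''=w$, the final profile is $(k,r')$-separated around $h''$. ∎

**Lemma 9.** *For integers $m\ge0$, $B(n,m+1)\le2B(n,m)$. For $m\ge1$, the ratio $B(n,m)/m^{2n}$ is nonincreasing in $m$.*

*Proof of Theorem 2(2).* Label the iterations by tuples $(b_1,\dots,b_j)$ of positive integers, with $1\le j\le n-1$. The tuple $(b_1)$ is iteration $b_1$ of $\mathrm{Settle}(n)$. The tuple $(b_1,\dots,b_j)$ is iteration $b_j$ of the call to $\mathrm{Settle}(n-j+1)$ made in iteration $(b_1,\dots,b_{j-1})$.

The initial profile is $(n,c/2)$-separated, and $c/2>2^\ell\tau/12$. Lemma 8 applies as long as $r+6\tau\ge24\tau$, and it gives $r'+6\tau\ge\sigma_k(r+6\tau)$. Also, for $2\le k\le n$,
$$\lg\frac1{\sigma_k}=1+\lg\left(1+\frac2{2n-5}\right)+\lg\left(1+\frac5{k-1}\right)\le1+\frac{24}k.$$
Reaching iteration $(b_1,\dots,b_j)$ takes at most $b_i$ applications of the lemma with $k=n-i+1$, for each $i$. Since $12\cdot24<2^9$, that iteration takes place and begins with a move whenever
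$$\sum_{i=1}^jb_i+\sum_{i=1}^j\frac{24\,b_i}{n-i+1}\le\ell-9.\tag{5}$$
Different tuples give different moves, so it remains to count solutions of (5).

Assume $\ell\ge10$, and put
$$\xi=\frac{48\ln n}{n-1},\qquad m=\left\lfloor\frac{\ell-9}{1+\xi}\right\rfloor.$$
For $1\le j\le\min(m,n-1)$, there are $\binom mj$ tuples of length $j$ with sum at most $m$. Choose one uniformly at random. By symmetry, each $b_i$ has mean at most $m/j$. The second sum in (5) thus has mean at most
$$24m\cdot\frac1j\sum_{i=1}^j\frac1{n-i+1}\le\frac{24m}{n-1}\sum_{k=2}^n\frac1k\le\frac{\xi m}2.$$
By Markov's inequality, at least half of these tuples satisfy (5). Summing over $j$ gives $B(n,m)\le2M+1$. We have $m+1\le\ell-9\le(1+\xi)(m+1)$ and $2n\xi\le144\ln n$, so Lemma 9 gives
$$B(n,\ell)\le2^9(1+\xi)^{2n}B(n,m+1)\le2^{10}n^{144}(2M+1).$$
The resulting bound on $B(n,\ell)$ is trivial for $\ell\le9$. This proves the first claim.

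Finally, let $n\ge\lg(1/\epsilon)$, so that $\ell\le n/2+1$. We may assume $\ell>33$. Every tuple with sum at most $\ell-33$ has length at most $n/2$, and its second sum in (5) is at most $48(\ell-33)/n\le24$. All $2^{\ell-33}-1$ such tuples therefore satisfy (5). ∎

## 4 The Number of Rounds

The order in Section 3.2 keeps some agents waiting for a long time. We now show that the dynamics makes steady progress per round, however long the rounds are.

**Theorem 10.** *Consider a lottery contest with $n\ge3$ homogeneous agents, and let $\epsilon\in(0,1)$.*

1. *In every execution, all profiles after the first $O\big(n^2\log(n/\epsilon)+\log\log(1/\gamma)\big)$ rounds are $\epsilon$-approximate equilibria.*
2. *There is an initial profile with all outputs $\Theta(1/n)$ from which the periodic order $2,3,\dots,n,n-1,\dots,1,2,\dots$ needs $\Omega(n^2\log(n/\epsilon))$ rounds to reach an $\epsilon$-approximate equilibrium, for every $\epsilon\le c_0n^{-3}$. Here $c_0>0$ is an absolute constant.*

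In particular, round-robin play takes $O(n^3\log(n/\epsilon)+n\log\log(1/\gamma))$ steps.

*Proof.* Let $D$ denote the diameter of the $n+1$ points. Whenever $s\ge1/2$, the interval they span contains $x^*$. Indeed, $h>x^*$ implies $s<s^*$, so some $x_i<x^*$, and the case $h<x^*$ is symmetric.

**Upper bound.** By Lemma 4(2), we may start from a profile at which all present and future moves are regular. The potential of [6, 9] can be written as
$$f(x)=\frac12\sum_i(x_i-x^*)^2+\int_{s^*}^s\big(x^*-t(1-t)\big)\,dt.$$
Since $t(1-t)$ decreases on $[1/2,1]$, the integral lies between $0$ and $|s-s^*|\,|h-x^*|\le nD^2$. Hence $f\le\frac32nD^2\le n$. Also $\partial f/\partial x_i=s^2-y$, so a move with gap $d$ decreases $f$ by
$$\int_{s'}^s(t^2-s'^2)\,dt=\frac{(s-s')^2(s+2s')}3\ge\frac{d^2}8.$$

Sort the points at the start of a round. They determine $n$ consecutive intervals of total length $D$. Every agent moves in the round. By the cut property, each interval of positive length lies between the two points merged by some move of the round; assign it to the first such move. A move's squared gap is at least the sum of the squared lengths assigned to it. By Cauchy–Schwarz, the round decreases $f$ by at least
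$$\frac{D^2}{8n}\ge\frac f{12n^2}.$$

After $\lceil12n^2\ln(72n^4/\epsilon)\rceil$ rounds we thus have $f\le\epsilon/(72n^3)$, and this persists. Since $|h-x^*|\le|s-s^*|$, all points are then within $\sqrt{2nf}\le\sqrt\epsilon/(6n)$ of $x^*\ge2/(3n)$. Every possible move has $d\le\sqrt\epsilon/(3n)$ and $h'\ge1/(2n)$, so $R\le\epsilon$ by (3).

**Lower bound.** Let
$$s_0=1-\frac1n+\frac1{12n^2},\qquad g=\frac{s_0}{6n^2(n-1)},\qquad x_{0,j}=s_0(1-s_0)+(j-1)g.$$
The outputs sum to $s_0$, the hub equals $x_{0,1}$, and the diameter is $s_0/(6n^2)$. So all points lie within $1/(6n^2)$ of $x^*$, and are at most $\min(1/n,13/54)$. All moves are therefore regular, and these bounds persist.

From $(2s-1)^2=1-4h\ge1/27$ we get $s\ge7/12$. Two totals then differ by at most six times the difference of their hubs, hence by at most $1/n^2$. So all weights $\lambda$ lie in an interval $[\lambda_-,\lambda_+]\subseteq[1/2,6/7]$ of length at most $2/n^2$.

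Let $g_j=x_{j+1}-x_j$ for $1\le j<n$. The order alternates between upward sweeps $2,\dots,n$ and downward sweeps $n-1,\dots,1$. In an upward sweep, the hub equals $x_j$ when agent $j+1$ moves. Her move removes $\lambda g_j$ from $g_j$ and, if $j+1<n$, adds it to $g_{j+1}$. Downward sweeps are the mirror image. In particular, every $g_j$ stays nonnegative.

For $\alpha\in[0,\pi/n]$, write $1-\lambda_-e^{-\mathrm i\alpha}=\chi e^{\mathrm i\beta}$ with $\chi>0$ and $\beta\in[0,\pi/2)$. By continuity, we can choose $\alpha$ with $n\alpha+\beta=\pi$. Then $\pi/(2n)<\alpha\le\pi/n$, and
$$\sin(\alpha j)-\lambda_-\sin(\alpha(j-1))=\chi\sin(\alpha j+\beta)=\chi\sin(\alpha(n-j)).\tag{6}$$

Suppose that $g_j\ge A\sin(\alpha(n-j))$ for all $j$ before an upward sweep. Initially this holds with $A=g$. Let $G_j$ be the value of $g_j$ just before agent $j+1$ moves, and put $G_0=0$. Then
$$G_j\ge A\sin(\alpha(n-j))+\lambda_-G_{j-1},$$
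so $G_j\ge(A/\chi)\sin(\alpha j)$ by (6) and induction. After the sweep, $g_j\ge\eta A\sin(\alpha j)$, where $\eta=(1-\lambda_+)/\chi$. This is the mirror image of the hypothesis, so the argument repeats for every sweep.

As $\chi^2\le(1-\lambda_-)^2+\alpha^2$, we have $\eta\ge e^{-O(1/n^2)}$. Also $\sum_{j<n}\sin(\alpha j)=\Omega(n)$, because all terms are nonnegative and $\sin(\alpha j)\ge j/n$ for $j\le n/2$. The diameter never grows, so throughout the first $m$ sweeps
$$D=\Omega(ng\,\eta^m)=\Omega(\eta^m/n^2).$$
At each of these profiles, some agent has gap at least $D/2$. By (3) and $h'\le1/n$, her relative gain is $\Omega(\eta^{2m}/n^2)$. Reaching an $\epsilon$-approximate equilibrium within $m$ sweeps thus requires $\eta^{2m}=O(n^2\epsilon)$.

For $\epsilon\le c_0n^{-3}$ with $c_0$ small enough, this forces $\eta^{2m}\le\epsilon^{1/3}$, and hence $m=\Omega(n^2\log(n/\epsilon))$. Any two consecutive sweeps involve every agent, so the number of rounds is $\Omega(m)$. ∎

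## 5 Conclusion and Open Problems

For $n\ge3$ homogeneous agents, and apart from a double-logarithmic term for the initial profile, we determined the worst-case number of $\epsilon$-moves up to a polynomial in $n$. We also determined the worst-case number of rounds up to a constant when $\epsilon\le c_0n^{-3}$. Three questions remain.

1. We have not optimized the powers of $n$ in Theorem 2. What is the correct factor in front of $\epsilon^{-1/2}$ for large $n$?
2. Does the exponent $n-1$ persist for the homogeneous convex costs studied in [7]?
3. Our slow order is designed for the purpose. Is the number of moves also superpolynomial in $n$ and $\log(1/\epsilon)$ under the lexicographic rule simulated in [9]?

## A Omitted Proofs

*Proof of Lemma 4.* A second consecutive move by the same agent changes nothing, and it is regular if the first one is. We skip such repeats when counting moves, so consecutive movers are different.

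**The first interior move.** Before the first interior move, each mover plays $0$ or $a$. If she plays $a$, the next move is interior. So at most $n+1$ moves change the profile before the first interior move.

The first round cannot consist entirely of moves to $0$, since its last mover would face $y=0$. Hence the first interior move occurs within two rounds. In this move, $y$ is a positive sum whose nonzero terms equal $a$ or are initial outputs in $(0,1)$. Thus $y\ge\gamma$. After any interior move, $s<1$ and at least two outputs are positive. So all later moves are interior.

**Heavy moves.** Call a later move *heavy* if $x_i>1/4$. No move produces an output above $1/4$, so a heavy move is its agent's first move, and $x_i=x_{0,i}$. Since $s<1$, there are at most three heavy moves, all in the first round.

At a heavy move, the previous mover has output $s(1-s)$, so
$$y\ge s(1-s)\ge(1-x_{0,i}-y)/4.$$
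Therefore $y\ge\gamma/5$. The first interior move and the heavy moves thus divide the rest of the execution into at most four segments, each starting with $s\ge\sqrt{\gamma/5}\ge\gamma^2$.

**Low moves.** Within a segment, a move is either regular or *low*, meaning that $s<1/2$. By Lemma 1, the low moves come first and the rest of the segment is a run.

In a low move, the previous mover's output again gives $s'^2=y\ge s(1-s)$. So $s'>s$ and $2s'\ge\sqrt{2s}$. After $O(\log\log(1/\gamma))$ low moves, we have $s\ge1/4$. The quantity $\zeta=1-2s$ is then at most $1/2$, and each further low move gives
$$\zeta'\le1-\sqrt{1-\zeta^2}\le\zeta^2.$$
After $O(\log(\ell+1))$ more low moves, $\zeta\le\sqrt\epsilon/2$. From then on, a low move with $s'<1/2$ has $R\le4\zeta^2\le\epsilon$ by (1). At most one low move in the segment has $s'\ge1/2$. This proves the first statement.

For the second, the execution is in its last segment after two rounds, and all outputs are then at most $1/4$. Every round contains a move that is not a repeat. So after $O(\log\log(1/\gamma))$ further rounds, $s\ge1/4$ permanently. Suppose the next round ended with $s<1/2$. Then each output would equal $t(1-t)$ for some $t\in[1/4,1/2]$, namely the total after that agent's last move. This gives $s\ge3n/16>1/2$, a contradiction. Lemma 1 shows that the stated conditions persist. ∎

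*Proof of Lemma 9.* Pascal's identity gives $B(n,m+1)=B(n,m)+B(n-1,m)\le2B(n,m)$. We claim that also
$$B(n,m+1)\le\left(1+\frac{2n}{m+1}\right)B(n,m).$$
If $m+1\le2n$, this follows from the first bound. Otherwise it holds term by term, because for $j<n$,
$$\binom{m+1}j\Big/\binom mj=1+\frac j{m+1-j}\le1+\frac{2n}{m+1}.$$
Finally, $1+\frac{2n}{m+1}\le(1+1/m)^{2n}$ for $m\ge1$, by Bernoulli's inequality. ∎
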